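# Dynamical scaling for critical states: how much of Chalker's ansatz follows from the variance?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study one-dimensional Hamiltonians with independent on-site energies of bounded density and stationary hoppings that have independent random signs and variance at most $b^2/r^2$ at distance $r$. Suppose that, in a fixed energy window, the inverse participation ratio decays as $N^{-d_2}$ and the time-averaged return probability as $t^{\mu-1}$, with $d_2<1/2$. We prove, without expanding in $b$, that $d_2/(2-d_2)\le 1-\mu\le d_2/(1-d_2)$. For $0<d_2<1/2$ and sufficiently large $b$, every value in this interval is attained by an ensemble with exactly the first and second moments of the critical Gaussian ensemble. These examples have dependent, non-Gaussian hoppings. We also find a closed form for the integral in the known $b^2$ term of $d_2$.

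---

Two power laws measure how far a critical state is from being localized. The inverse participation ratio decays with the system size with the fractal exponent $d_2$ [1]. The overlap of two eigenfunctions at energy separation $\omega$ behaves as $\omega^{-\mu}$, so that the return probability decays as $t^{\mu-1}$. Chalker's ansatz [2] ties the two together. In one dimension it reads $1-\mu=d_2$, and it has good numerical support [3].

Kravtsov, Ossipov, Yevtushenko and Cuevas [4] tested the ansatz for strong multifractality. They used the critical ensemble of Ref. [5], whose entries are independent complex Gaussian variables with

$$\langle |H_{xy}|^2\rangle=v_{x-y},\qquad v_r=\frac{b^2}{2(b^2+r^2)}. \tag{1}$$

They found agreement through order $b^2$ (see also [6]) and attributed it to the inverse-square decay of $v_r$. This suggests that the result might extend to all ensembles with the critical variance. Here we determine exactly how far such an extension can go.

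The two exponents were treated as distinct in Refs. [7,8]. Chalker's scaling is known to be modified in the Rosenzweig–Porter model [9], where the variance does not decay with distance. Recent rigorous work on power-law band matrices concerns local laws and localization lengths [10]. We know of no earlier sharp inequality between the exponents at critical variance, or of a violation of the ansatz with the variance (1).

Let $H=V+T$ be a Hermitian matrix indexed by $\mathbb Z$, with diagonal part $V$ and off-diagonal part $T$. We assume:

- **(A1)** The $V_x$ are i.i.d. with a density $\rho\le\rho_0$, and are independent of $T$.
- **(A2)** The law of $T$ is invariant under translations, and under reversing the sign of any one pair $T_{xy},T_{yx}$.
- **(A3)** $\langle|T_{xy}|^2\rangle\le b^2/|x-y|^2$.

The Gaussian ensemble (1) satisfies all three. Restrict $H$ to a finite set, let $\nu_x$ be its spectral measure at the site $x$, and fix the window $J=[-1,1]$. The return probability of the part of the wave packet in $J$, averaged over times $s>0$ with weight $e^{-s/t}/t$, is

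$$p_x(t)=\iint_{J\times J}\frac{d\nu_x(E)\,d\nu_x(E')}{1+t^2(E-E')^2}. \tag{2}$$

It decreases to $p_x(\infty)=\sum_{E_k\in J}|\psi_k(x)|^4$. In the box $\{1,\dots,N\}$ put $P_N(t)=N^{-1}\sum_x\langle p_x(t)\rangle$. As in Ref. [4], the exponents come from the two orders of limits:

$$I_2(N):=P_N(\infty)=N^{-d+o(1)},\qquad P(t):=\limsup_{N\to\infty}P_N(t)=t^{-\delta+o(1)}. \tag{3}$$

We have abbreviated $d=d_2$ and $\delta=1-\mu$. The ansatz is the statement $\delta=d$.

**Theorem 1.** *Assume (A1)–(A3). If the exponents (3) exist and $d<1/2$, then*

$$\frac{d}{2-d}\le\delta\le\frac{d}{1-d}. \tag{4}$$

**Theorem 2.** *Let $0<d<1/2$ and let $\delta$ satisfy (4). For every $b\ge b_0(d,\delta)$ there is an ensemble obeying (A1)–(A3) that has the exponents $d$ and $\delta$, and whose entries have the same first and second moments as the Gaussian ensemble (1). For $d\le1/3$, $b_0$ can be taken to be an absolute constant.*

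Thus the dynamical exponent $z=d/\delta$, which the ansatz sets equal to one, ranges over exactly $1-d_2\le z\le 2-d_2$.

We use three standard estimates. They hold on any finite set and for any fixed $T$, with $G(\zeta)=(H-\zeta)^{-1}$.

- **(F1)** $\langle\nu_x(\Delta)\rangle\le\rho_0|\Delta|$ for every interval $\Delta$ [11].
- **(F2)** For real $E$, $\mathrm{Prob}(|G_{xy}(E)|>\tau)\le C/\tau$, even if only $V_x$ and $V_y$ are averaged [11].
- **(F3)** For $\mathrm{Im}\,\zeta>0$, every $k\times k$ principal minor of $\mathrm{Im}\,G(\zeta)$ has mean at most $(\pi\rho_0)^k$ [12].

The first step is a non-perturbative form of the golden rule: cutting bonds of total squared strength $\mathrm{Tr}\,W^2$ affects at most about $t\,\mathrm{Tr}\,W^2$ sites by time $t$.

**Lemma 1.** *Assume (A1) and the sign symmetry in (A2). Partition a finite set into parts, obtain $H'$ from $H$ by deleting all hoppings between different parts, and put $W=H-H'$. For any set $X$ of sites and $t\ge2$,*

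$$\Big|\Big\langle\sum_{x\in X}p_x(t)\Big\rangle^{1/2}-\Big\langle\sum_{x\in X}p'_x(t)\Big\rangle^{1/2}\Big|\le C\Big(\frac{|X|}{t}\Big)^{1/2}+C\ln t\,\big\langle t\,\mathrm{Tr}\,W^2\big\rangle^{1/2}. \tag{5}$$

*Proof.* Let $\eta=1/2t$ and $\zeta=E+i\eta$. We use the Birman–Schwinger factorization, with $F=|H'-\zeta|^{-1/2}$ and $K=FWF$. For a unitary $U$ we have $G'=FU^{-1}F$ and $G=F(U+K)^{-1}F$.

Obtain $K_0$ from $K$ by setting to zero the eigenvalues of modulus above $1/2$. There are at most $4\|K\|_2^2$ of them, where $\|\cdot\|_2$ is the Hilbert–Schmidt norm. Put $G_0=F(U+K_0)^{-1}F$. Since $\|F\|^2\le1/\eta$, we have $\eta\|G_0-G'\|_2\le2\|K\|_2$. The matrix $\eta(G-G_0)$ has norm at most $3$ and rank at most $4\|K\|_2^2$. Hence

$$\eta\|G-G'\|_2\le8\|K\|_2. \tag{6}$$

The matrix $F$ is block diagonal. Averaging $\|K\|_2^2=\mathrm{Tr}\,F^2WF^2W$ over the signs in $W$ therefore leaves $\sum_{x,y}|W_{xy}|^2(F^2)_{xx}(F^2)_{yy}$. Given $T$, the last two factors are independent, because $x$ and $y$ lie in different parts. By (F1) each has mean at most $C\ln t$. Thus $\langle\|K\|_2^2\rangle\le C\ln^2t\,\langle\mathrm{Tr}\,W^2\rangle$.

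Let $g_x(E)=\int_J\eta\,[(E-E')^2+\eta^2]^{-1}d\nu_x(E')$. Then $p_x(t)=(2\eta/\pi)\int g_x^2\,dE$. The difference $g_x-1_J\,\mathrm{Im}\,G_{xx}$ involves only energies $E'$ on the other side of $\pm1$ from $E$. Its modulus is therefore at most $\eta/(r^2+\eta^2)$, where $r$ is the distance from $E$ to $\{\pm1\}$. By (F1) the mean of its modulus is at most $\pi\rho_0$. So its mean square, integrated over $E$, is bounded by a constant.

The same holds for $H'$. The triangle inequality in $L^2$ and (6), integrated over $E\in J$, give (5). ∎

The second step counts levels.

**Lemma 2.** *(a) For $2\le t\le N$, $P_N(t)\le C(N/t+\ln N)\,I_2(N)+1/N$.*

*(b) Fix $T$, a site $x$ and a set $Q$. Suppose that, for all $V$, every eigenvector with energy in $J$ obeys $|\psi(x)|^2\le w\sum_{y\in Q}|\psi(y)|^2$. Then $\langle p_x(t)\rangle\le Cw\,(|Q|/t+\ln t)$ for $t\ge2$.*

*Proof.* Divide $J$ into $\lceil2t\rceil$ equal intervals $\Delta$, so that $p_x(t)\le C\sum_\Delta\nu_x(\Delta)^2$. Let $\Pi$ be the $Q\times Q$ block of the spectral projector onto $\Delta$, and let $n_\Delta=\mathrm{Tr}\,\Pi$. Then $0\le\Pi\le1$. Also $\Pi\le|\Delta|\,\mathrm{Im}\,G(E+i|\Delta|/2)$ on $Q$, where $E$ is the centre of $\Delta$. Expanding in principal minors and using (F3),

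$$\langle2^{n_\Delta}\rangle\le\langle\det(1+\Pi)\rangle\le e^{\pi\rho_0|Q|/t}. \tag{7}$$

Hence $\langle\max_\Delta n_\Delta\rangle\le C(|Q|/t+\ln t)$. Part (b) follows because $\nu_x(\Delta)\le wn_\Delta$ and $\sum_\Delta\nu_x(\Delta)\le1$.

For (a), let $Q$ be the whole box. By (7), $\max_\Delta n_\Delta\le C(N/t+\ln N)$ outside an event of probability $1/N$. Now use $\nu_x(\Delta)^2\le n_\Delta\sum_{E_k\in\Delta}|\psi_k(x)|^4$. ∎

*Proof of Theorem 1.* Cut a very long box into intervals of length $N$. By (A3), each interval contributes at most $Cb^2\ln N$ to $\langle\mathrm{Tr}\,W^2\rangle$. Lemma 1 gives

$$\big|P(t)^{1/2}-P_N(t)^{1/2}\big|\le Ct^{-1/2}+Cb\ln t\,\Big(\frac{t\ln N}{N}\Big)^{1/2}. \tag{8}$$

First take $t=N^{1-d-\epsilon}$ with $\epsilon>0$ small. Since $d<1/2$, the right side is negligible compared with $I_2(N)^{1/2}\le P_N(t)^{1/2}$. So $P(t)\ge N^{-d+o(1)}$, and $\delta\le d/(1-d-\epsilon)$. This proves the upper bound, and in particular $\delta<1$.

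Next take $N=\lceil t^{1+\delta+\epsilon}\rceil$. Now the right side of (8) is negligible compared with $P(t)^{1/2}$, so $P_N(t)=t^{-\delta+o(1)}$. Lemma 2(a) gives $I_2(N)\ge t^{-2\delta-\epsilon+o(1)}$. Letting $\epsilon\to0$ yields $d\le2\delta/(1+\delta)$, which is the lower bound. ∎

We turn to Theorem 2. The idea is to embed *traps* in a well-conducting network. A trap holds $n$ *quiet sites* at density about $1/M=n^{-\delta}$ and leaks through a single bond. The quiet sites then survive until $t\approx n$, which produces the exponent $\delta$.

Their contribution $1/M$ to $I_2(N)$ would exceed $N^{-d}$ once $N>M^{1/d}$. To prevent this, we add *reservoirs* behind *doors* that are held shut by distant sites. Restriction to a box removes those sites and opens a door. At one end of (4) no doors are needed. At the other end the reservoirs use up all the available space.

Let $V_x$ be uniform on $[-\sqrt{3/2},\sqrt{3/2}]$. Then $\langle V_x^2\rangle=v_0$, and $|V_x-E|<9/4$ for $E\in J$. All bonds receive independent random signs. The *strength* of a bond is its modulus.

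A *junction of strength $R$* consists of three sites joined pairwise by hoppings $\pm iR$, each site having at most one further bond. Such a triangle carries flux $\pm\pi/2$ and is familiar as a circulator [13]. In our graphs, every bond outside a junction is a *bridge*: deleting it separates its endpoints.

Let $\psi$ be an eigenvector in a finite box, with energy $E\in J$. If a junction site $a$ has a bridge of strength $\kappa$ to $a'$, define its *intensity* as

$$u_a=|\psi(a)|^2+(\kappa/R)^2|\psi(a')|^2 .$$

Put $\kappa=0$ if there is no such bridge in the box.

**Lemma 3.** *For any two sites $a,c$ of a junction inside the box, $u_a\le(1+3/R)^4u_c$.*

*Proof.* After sign changes of the basis, the hopping matrix of the junction is $\pm iR\,\mathrm{sgn}(a-c)$, with $a,c\in\{1,2,3\}$. The two signs are treated alike, so take the plus sign. Put $f_a=i\sum_c\mathrm{sgn}(a-c)\psi(c)$. Then

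$$f_a+i\psi(a)=f_{a+1}-i\psi(a+1),\qquad a=1,2 .$$

A bridge in a finite graph carries no current, so the eigenvalue equation at $a$ gives $\mathrm{Im}\,\overline{\psi(a)}f_a=0$. Hence $|f_a\pm i\psi(a)|^2=|f_a|^2+|\psi(a)|^2$, and this number is the same at all three sites.

The same equation shows that $(\psi(a),f_a)$ is obtained from $(\psi(a),-T_{aa'}\psi(a')/R)$ by a shear of size at most $3/R$. The shear and its inverse have norm at most $1+3/R$. ∎

Two further rules follow from the definitions and the eigenvalue equation. By *weight* we mean the sum of $|\psi|^2$ over a set.

- **(R1)** Let a bridge of strength $\kappa$ join junctions of strengths $R,R'$. The intensities at its ends differ by at most the factor $(\max\{\kappa,R,R'\}/\min\{\kappa,R,R'\})^2$. If $\kappa=R=R'$, both equal the weight on the bridge.
- **(R2)** Consider a chain of sites whose bond strengths lie between two positive constants, and whose potentials are $O(Y)$ with $Y\ge1$. The weights on consecutive bonds differ by at most a factor $CY^2$. Passing between the chain and a junction costs at most $CR^2$.

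*The main tree and its modules.* Choose $\epsilon>0$ and an integer $A\ge4$ with $A(1-\epsilon-\max\{d,\delta\})\ge3$. Choose $R_0$ with $(1+3/R_0)^8\le2^{\epsilon/2}$, and a large integer $j_0\ge R_0$.

We first build the graph on a line of *cells*. Group the cells into nested dyadic *blocks*, deciding by successive coin tosses whether the block containing cell $0$ is the left or the right half of the next one. The resulting partition is stationary.

The *main tree* has one junction for each block, joined by bridges to the junctions of its two halves. The junction is located at the *middle* of the block, meaning the first cell of its right half. Single cells are the leaves, and each leaf has two unused sites.

For $j\ge j_0$ put

$$\lambda=2^j,\qquad n=\lambda^j,\qquad M=2^{\lfloor\delta j^2\rfloor},\qquad \ell_i=\lambda^{i+2}M .$$

Mark each block of length $n^A$ independently with probability $2^{-j^{3/2}}$. A marked block that lies in no larger marked block is a *module of rank $j$*. Such modules cover a fraction between $\frac12 2^{-j^{3/2}}$ and $2^{-j^{3/2}}$ of the line. The junctions and bridges of the main tree have strength $j$ in the subtree of such a module, and $R_0$ elsewhere.

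We write $\lesssim$ for an inequality that holds up to a factor $2^{O(j\ln j)}$. Such factors are $n^{o(1)}$, and they are summable against the density of modules. The two inequalities (4) enter through

$$M^{1/d}\le nM,\qquad (nM)^d\le4M^2. \tag{9}$$

*Traps.* Every block of length $\ell_j$ in the middle half of a module carries a trap. All its junctions have strength $j$. It is built as follows.

1. Each sub-block of length $\ell_0$ contains one quiet site. These $n$ sites form level $0$.

2. For $1\le i\le j$, each sub-block of length $\ell_i$ has a *connector* of level $i$ at its middle. This is a balanced tree of $\lambda+1$ junctions, joined by bridges of strength $j$, so it has $\lambda+3$ unused sites. It is joined to the $\lambda$ objects of level $i-1$ in its block by bridges of strength $\lambda^{-1/2}$.

3. The connector of level $j$ is joined by a unit bond, the *exit*, to the main leaf in the same cell.

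4. Suppose $1\le i<j$ and $(\lambda^iM)^d\ge M$. Let $m_i$ be the least power of two that is at least $(\lambda^iM)^d/M$. By (9), $m_i\le8M$. Each connector of level $i$ then has two doors, leading to two separate reservoirs.

   A reservoir is built on the connector's block like the main tree, with strength $j$, but is stopped when it has $\lambda^im_i$ leaves. A door is a chain of $j$ sites with unit bonds, running from the connector to the root of the reservoir.

5. Each door site $a$ is joined to a site $a'$ by a bond of strength $S=m_i^{1/(4j)}\lesssim1$, and $a'$ is joined to a site $a''$ by a bond of strength $4$. These *dimers* lie $2\lambda\ell_i$ cells to the left for one door, and equally far to the right for the other.

Each block of $\lambda^2$ cells receives $O(j\lambda)$ trap sites. We spread these sites within that block, at most one per cell, and attach the exit afterwards.

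Write $v'=V_{a'}-E$ and $v''=V_{a''}-E$. Eliminating a dimer adds to its door site the potential

$$\Phi=\frac{S^2v''}{16-v'v''}. \tag{10}$$

Thus $|\Phi|\le S^2$, and given $v'$, the density of $\Phi$ is at most $C/S^2$. The amplitudes on the dimer are at most $S|\psi(a)|$.

By (R2), crossing a door changes the intensity by a factor $\lesssim S^{4j}=m_i$ when all its dimers are in the box. It changes the intensity by a factor $\lesssim1$ when all of them are outside.

*Matching the variance.* Call the sites and bonds built so far *structural*. A cell has at most seven structural sites.

The mean of $\sum|T_{xy}|^2$ per cell, over structural bonds spanning at least $m$ cells, is at most $C/(1+m)$. Indeed, each binary tree has $O(1)$ bonds per block. In a module, the bonds belonging to one connector, its doors and its dimers have total squared strength $\lesssim1$ and length $\lesssim\ell_i$, and they occur once per $\ell_i$ cells. Summing over levels and ranks gives the claim.

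Choose $\alpha$ uniformly in $[\alpha_0,2\alpha_0]$ and $\theta$ uniformly in $[0,\alpha)$. Identify cell $k$ with the integers in $[\alpha k+\theta,\alpha(k+1)+\theta)$. This makes the construction stationary on $\mathbb Z$. Place the structural sites uniformly at random within their cells, and call the remaining sites *fillers*.

Let each integer $x$ independently propose a partner $x+r$, $r\ge1$, with probability $c/r^2$, and otherwise propose nothing. Accept a proposal if both ends are fillers and no other proposal has an end in either of their cells. For large $\alpha_0$ and small $c$, the pair $(x,x+r)$ is accepted with probability $q_r\in[c/4r^2,\,c/r^2]$.

In each cell, string the fillers into a chain with bonds of strength $1/4$, hanging from an unused site of the main leaf. For an accepted pair, omit $x+r$ from its chain, put $x$ last in its own chain, and attach $x+r$ to $x$ by a bond of strength $h_r$.

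A structural bond spanning $m\ge1$ cells has a prescribed length $r$ with probability $O(1/m)$ over $\alpha$. This is possible only if $r\le C\alpha_0m$. Hence, for large $\alpha_0$, the structural and chain bonds contribute to $\langle|T_{x,x+r}|^2\rangle$ an amount

$$v_r^0\le\min\{1/8,\,C'/r^2\}.$$

For $b^2\ge8C'$ this is at most $v_r/2$. Set $h_r^2=(v_r-v_r^0)/q_r$. The variance is now exactly (1), and $h_r$ lies between two positive constants. For $d\le1/3$ we can take $\epsilon=1/4$ and $A=12$, and then $C'$ is an absolute constant.

The random signs make distinct hoppings centred and uncorrelated. A final gauge transformation by independent uniform phases gives $\langle T_{xy}^2\rangle=0$ and does not change $p_x$. So (A1)–(A3) hold, and the first two moments are those of the Gaussian ensemble.

*Upper bounds on $I_2$ and $P$.* We bound $|\psi(x)|^2$ by $w$ times the weight of $\psi$ on a set $Q$. The value $w=1$ is always available. There are two settings.

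- In the *static* setting, $D$ whole cells separate $x$ from the nearer end of the box. We put $\gamma=d$.
- In the *dynamic* setting, the box is arbitrarily large, $D=t$, and $Q$ must have $O(D)$ sites. We put $\gamma=\delta$.

We show that the mean of $w$ is $O(D^{-\gamma})$ for $D\ge2$. Since $p_x(\infty)\le w$, summing over $D$ in the static setting and using Lemma 2(b) in the dynamic one then gives

$$I_2(N)\le CN^{-d},\qquad P(t)\le Ct^{-\delta}\ln t. \tag{11}$$

The *contribution* of a family of sites is its density times $w$. Inside a module it suffices to show that each contribution is $\lesssim D^{-\gamma}$.

Consider first the main tree. Let $B$ be the largest block of length at most $D$ that contains a given cell, and let $Q$ be its subtree. A path in $Q$ meets at most $2\log_2D+1$ junctions. It crosses a module boundary at most twice, at a cost $O(\ln D)$ each time by (R1).

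Compare any intensity in $Q$ with those on the $|B|$ bridges ending at leaves. By Lemma 3, it is at most $CD^{\epsilon-1}$ times the weight on $Q$. If $B$ lies inside a module, the loss along a path is only $(1+3/j)^{O(j^2)}\lesssim1$. For cells of a module the ratio is therefore $\lesssim g(D)$, where

$$g(D)=1/D\quad(D\le n^A),\qquad g(D)=D^{\epsilon-1}\quad(D>n^A).$$

The junctions of blocks longer than $D$ have density $O(1/D)$. By (R2), fillers inherit the bound from the leaf they hang from. The exceptions are fillers attached by a bond longer than $D/2$ cells, and these also have density $O(1/D)$. So all sites outside traps contribute $O(D^{\epsilon-1})$.

Next consider quiet sites and connectors, whose density is $\lesssim1/M$. By Lemma 3 and (R1), going up from level $i$ to level $i'$ costs a factor $\lesssim\lambda^{i'-i}$. The path through the exit thus bounds their contribution by

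$$\lesssim M^{-1}\min\{1,\,n\,g(D)\}. \tag{12}$$

In the dynamic setting this is $\lesssim D^{-\delta}$, because $M\ge n^\delta/2$. In the static setting (12) is available for $D\ge\ell_j$, and there it is $\lesssim D^{-d}$ by (9). In both cases the range $D>n^A$ is covered by the choice of $A$.

In the static setting with $D<\ell_1$, the bound $w=1$ suffices. Otherwise let $\ell_i\le D<\ell_{i+1}$, with $1\le i<j$. If level $i$ has no doors, then $D^d\lesssim M$ and $w=1$ again suffices.

If level $i$ has doors, the block of length $\ell_i$ containing $x$ lies in the box. The dimers of the door that points towards the nearer end lie outside the box. Passing through this door and comparing with the $\lambda^im_i$ leaves of its reservoir gives $w\lesssim1/m_i$ for all quiet sites and connectors of level at most $i$. Their contribution is $\lesssim1/(Mm_i)\lesssim D^{-d}$. Higher connectors have density $\lesssim1/D$.

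Finally consider the reservoirs of level $i$, of density $\lesssim m_i/M$, and the doors and dimers of that level, of density $\lesssim1/\ell_i$. Comparing within the reservoir, over a block of length about $\min\{D,\ell_i\}$, bounds their total contribution by $\lesssim1/D+1/\ell_i$.

The path through the closed door and the exit gives instead $w\lesssim m_i\lambda^{j-i}g(D)$. In the static setting this path is available for $D\ge10\ell_j$. In both settings the contribution is therefore

$$\lesssim D^{-1}+\ell_i^{-1}\min\{1,\,\tau_i\,g(D)\},\qquad\tau_i=\max\{nM,\,nm_i^2\}\lesssim n^3. \tag{13}$$

For $D>n^A$ this is $\lesssim D^{-\gamma}$ by the choice of $A$. For $D\le n^A$ it suffices to check that $\tau_i^\gamma\lesssim\ell_i$.

Since $\gamma(1+\delta)\le2\delta$ and $d<1/2$, we have $(nM)^\gamma\lesssim M^2\le M^{1/d}\le\ell_i$. Also

$$(nm_i^2)^\gamma/\ell_i\lesssim n^\gamma M^{-2\gamma}\ell_i^{\,2d\gamma-1}.$$

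The right side decreases with $\ell_i$, and at $\ell_i=M^{1/d}$ it equals $n^\gamma/M^{1/d}\lesssim1$. This completes the proof of (11).

*Lower bounds on $I_2$ and $P$.* It remains to show that the quiet sites really are quiet.

**Lemma 4.** *Consider either a whole trap with its exit removed, or the restriction of its quiet sites and connectors to a box. For large $j$, every quiet site $x$ of this graph satisfies $\langle p_x(\infty)\rangle\gtrsim1$.*

*Proof.* For $E\in J$, let $\phi$ solve $(H-E)\phi=0$ away from $x$, with $\phi(x)=1$. It does not depend on $V_x$. The number $E$ is an eigenvalue when $V_x=E-(T\phi)(x)$. Its spectral weight at $x$ is then $\|\phi\|^{-2}$, and $dV_x/dE=\|\phi\|^2$ [14]. Hence

$$\langle p_x(\infty)\rangle=\int_JdE\,\Big\langle\rho\big(E-(T\phi)(x)\big)\,\|\phi\|^{-2}\Big\rangle. \tag{14}$$

The only bond at $x$ has strength $\lambda^{-1/2}$. By (F2), $|(T\phi)(x)|\le1/5$ with probability $1-O(1/\lambda)$, and on this event the density in (14) is a positive constant. It therefore suffices to prove $\langle\|\phi\|^s\rangle\lesssim1$ for $s=1-1/j$.

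We use the fractional moment method [11]. Divide the graph into *pieces*: quiet sites, connectors, reservoirs, and single door sites together with their dimers. The pieces form a tree rooted at $x$, or a forest of which only the component of $x$ matters.

Suppose a piece $B$ is entered at $a$, by a bond from $c$. On the branch starting at $B$ we have $\phi(y)=-G^B_{ya}T_{ac}\phi(c)$, where $G^B$ is the resolvent of that branch. Averaging only over the potentials in $B$ gives

$$\langle|G^B_{ya}|^s\rangle\le Cj\quad(y\in B),\qquad\langle|G^B_{aa}|^s\rangle\le CjS^{-2s}\quad\text{(door site)},$$

$$\Big\langle\Big(\sum_y|G^B_{ya}|^2\Big)^{s/2}\Big\rangle\le Cj\,|B|^{s/2}\quad\text{(reservoir)}.$$

The first bound follows from (F2), and the second from the density bound on (10).

For the third, (F1) shows that an eigenvalue lies within $\eta$ of $E$ with probability at most $C\eta|B|$. It also shows that the other eigenvalues contribute at most $C/\eta$ to the mean of the sum. Taking $\eta=1/(\tau|B|^{1/2})$, the square root of the sum exceeds $\tau$ with probability at most $C|B|^{1/2}/\tau$. Integrating this tail gives the bound.

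The resolvent $G^B$ does not depend on the potentials of earlier pieces. So we can apply these bounds successively along a path, starting from $x$. A path meets $O(j)$ pieces, and the factors $Cj$ multiply to $\lesssim1$.

A piece reached by going up to level $i$ and down to level $i'$ lies behind $2i-i'$ weak bridges. There are $\lesssim\lambda^{i-i'}$ such pieces. Apart from reservoirs, they contribute to $\sum_B\langle\|\phi|_B\|^s\rangle$ at most

$$\lesssim\lambda^{i-i'}\lambda^{-s(2i-i')/2}\le\lambda^{1-si'/2}.$$

A reservoir brings the further factor $S^{-2sj}(\lambda^{i'}m_{i'})^{s/2}=\lambda^{si'/2}$, up to a factor $\lesssim1$. Summing over $i$ and $i'$ proves the lemma. ∎

Given a large $N$, take the least $j$ with $M^{1/d}\ge100N$, so that $M=N^{d+o(1)}$. By (9) and rule 4, doors and exits occur only at the middles of blocks of length at least $\lambda^2M^{1/d}$. So at least half of the quiet sites of rank $j$ are more than $N$ cells from all doors and exits.

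In any box of size $N$, the component of such a site consists only of quiet sites and connector sites. These sites have density $M^{-1}n^{-o(1)}$, and Lemma 4 gives $I_2(N)\ge N^{-d+o(1)}$.

Given a large $t$, take the least $j$ with $n\ge t\,2^{j^{7/4}}$, so that $n=t^{1+o(1)}$. Condition on the graph, and consider a trap of rank $j$ inside a large box. Apply Lemma 1 to the cut through its exit, with $X$ the set of its quiet sites. Here $\mathrm{Tr}\,W^2=2$.

By Lemma 4, $\sum_{x\in X}\langle p'_x(t)\rangle\gtrsim n$. This dominates both $n/t$ and $t\ln^2t$, so $\sum_{x\in X}\langle p_x(t)\rangle\gtrsim n$. Hence $P(t)\ge M^{-1}n^{-o(1)}=t^{-\delta+o(1)}$. Together with (11), this proves Theorem 2. ∎

We add an independent result about the Gaussian ensemble. The $b^2$ term of $d_2$ in Ref. [4] contains the integral

$$I=\Big(\frac2\pi\Big)^3\int_{[0,\pi/2]^3}\frac{d\varphi_1\,d\varphi_2\,d\varphi_3}{(\cos\varphi_1+\cos\varphi_2)(\cos\varphi_1+\cos\varphi_2+\cos\varphi_3)} .$$

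It was computed there numerically, and the authors suggested that it has an analytical value. It does:

$$I=\frac4\pi\ln\Big(1+\frac{\sqrt3}{2}\Big)=0.7942604725\ldots \tag{15}$$

To see this, use the two standard representations

$$f(s)=\frac2\pi\int_0^{\pi/2}e^{-s\cos\varphi}\,d\varphi=\frac2\pi\int_0^\infty\frac{\sin sx}{\sqrt{1+x^2}}\,dx .$$

The first gives $I=\int_0^\infty ds\,f(s)^2\int_0^sf$. With $h(x)=\mathrm{sgn}(x)/\sqrt{1+x^2}$, the second and Plancherel's theorem give

$$\pi^2I=\int_{-\infty}^\infty\frac{\pi+(h*h)(z)}{|z|\sqrt{1+z^2}}\,dz .$$

Restrict to $|z|>\epsilon$. The first term is $2\pi\ln(2/\epsilon)+o(1)$. The second is an integral over the plane $x+y+z=0$, in which we may also impose $|x|,|y|>\epsilon$ at a cost $o(1)$.

Put $k^2=-(xy+yz+zx)$. Symmetrizing in $x,y,z$ turns the integrand into

$$-\frac{k^2}{3|xyz|\sqrt{(1+k^2)^2+(xyz)^2}} .$$

In polar coordinates on this plane, $xyz=2k^3\cos3\vartheta/\sqrt{27}$ and $dx\,dy=(2/\sqrt3)\,k\,dk\,d\vartheta$. The angular integral is elementary, and the second term becomes

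$$-4\int_0^\infty\frac{dk}{1+k^2}\left[\ln\frac{4k}{\sqrt{27}\,\epsilon}-\frac12\ln\frac{(k^2+3)^2(4k^2+3)}{27(1+k^2)^2}\right]+o(1).$$

The identity $\int_0^\infty\ln(k^2+c^2)\,dk/(1+k^2)=\pi\ln(1+c)$, valid for $c\ge0$, evaluates this as $4\pi\ln(1+\sqrt3/2)-2\pi\ln(2/\epsilon)+o(1)$. This proves (15). The second-order term of Ref. [4] is therefore

$$\frac{(\pi b)^2}{4}\Big[10-\frac{56}{3\sqrt3}+4\ln(2+\sqrt3)-6\ln2\Big].$$

In conclusion, we have found all pairs of exponents with $0<d_2<1/2$ that are possible under (A1)–(A3). Specifically, (i) whenever the exponents exist, the critical variance forces $\mu\to1$ as $d_2\to0$; (ii) it does not force Chalker's relation even to first order in $d_2$, since $1-\mu$ can be as small as $d_2/(2-d_2)$; and (iii) $1-\mu$ can exceed $d_2$, but by no more than $d_2^2/(1-d_2)$.

The examples require large $b$ and dependent hoppings, and they do not contradict the ansatz for the Gaussian ensemble. They show that a proof valid for all $b$ must use more about the hoppings than their covariance and sign symmetry. We have not determined which pairs occur at a fixed small $b$.

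---

[1] F. Wegner, Z. Phys. B **36**, 209 (1980).

[2] J. T. Chalker and G. J. Daniell, Phys. Rev. Lett. **61**, 593 (1988); J. T. Chalker, Physica A **167**, 253 (1990).

[3] B. Huckestein and L. Schweitzer, Phys. Rev. Lett. **72**, 713 (1994); E. Cuevas and V. E. Kravtsov, Phys. Rev. B **76**, 235119 (2007).

[4] V. E. Kravtsov, A. Ossipov, O. M. Yevtushenko and E. Cuevas, arXiv:1008.2694.

[5] A. D. Mirlin, Y. V. Fyodorov, F.-M. Dittes, J. Quezada and T. H. Seligman, Phys. Rev. E **54**, 3221 (1996).

[6] V. E. Kravtsov, A. Ossipov and O. M. Yevtushenko, arXiv:1104.3872.

[7] R. Ketzmerick, K. Kruse, S. Kraut and T. Geisel, Phys. Rev. Lett. **79**, 1959 (1997).

[8] W. Chen, G. Lemarié and J. Gong, arXiv:2307.00999.

[9] V. E. Kravtsov, I. M. Khaymovich, E. Cuevas and M. Amini, New J. Phys. **17**, 122002 (2015).

[10] J. Fan, F. Yang and J. Yin, arXiv:2604.12248.

[11] M. Aizenman and S. Molchanov, Commun. Math. Phys. **157**, 245 (1993); M. Aizenman and S. Warzel, *Random Operators* (AMS, 2015).

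[12] N. Minami, Commun. Math. Phys. **177**, 709 (1996); G. M. Graf and A. Vaghi, Lett. Math. Phys. **79**, 17 (2007); J. Bellissard, P. D. Hislop and G. Stolz, J. Stat. Phys. **129**, 649 (2007).

[13] J. Koch, A. A. Houck, K. Le Hur and S. M. Girvin, Phys. Rev. A **82**, 043811 (2010).

[14] B. Simon and T. Wolff, Commun. Pure Appl. Math. **39**, 75 (1986).
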